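# Minimax Super-resolution with Coded Apertures and Field Stops

Claude

*Autonomous unpublished manuscript*

**Abstract**—A compressive coded aperture is meant to let a small detector array resolve detail finer than its pixels. Existing guarantees for a regular array assume pointwise sampling and scenes that are sparse in the pixel basis, whereas real detectors integrate light and real images have edges. This paper determines, up to a logarithmic factor, the smallest worst-case error that any mask and any reconstruction method can achieve with $M\times M$ integrating pixels on bounded images of total variation $V$. If the scene fills the field of view, no mask improves on the mean squared error $V/M$ of a conventional camera, even without noise. If a field stop leaves a dark border of any fixed width, the optimal error becomes $(V/M)(V/M+\nu^{1/4})$, where $\nu$ is the Gaussian or Poisson noise level. This error is attained by a nonnegative mask with long-range correlations and a convex program. Masks with independent entries miss it by a polynomial factor.

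**Index Terms**—Compressive sensing, coded apertures, super-resolution, total variation, minimax risk, Poisson noise

## I. Introduction

Compressed sensing (CS) shows that an image of total variation $V$ can be recovered from $m$ suitable linear measurements with squared error about $V^2/m$ [8]. A conventional camera with $m$ pixels guarantees only $V/\sqrt m$. Compressive coded apertures [1], [2] were proposed as a way to bring gains of this kind to a single snapshot: a fine mask is convolved with the scene, and a coarse focal plane array (FPA) records the result.

Harmany, Marcia and Willett [1] proved the Restricted Isometry Property (RIP) for such a camera when it samples pointwise and the scene is sparse in the pixel basis. They also noted that pointwise sampling wastes most of the light, and that integrating over each pixel destroys the incoherence on which their proof depends. Their best reconstructions used total variation (TV). This leaves open how well the practical camera can perform on images, and which mask it should use. We answer both questions in the minimax sense.

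### A. Problem Formulation

As in [1], convolution is circular. A scene is a function on $\mathbb T^2=(\mathbb R/\mathbb Z)^2$, and $\mathrm{TV}(f)$ is the total mass of its distributional gradient. For $0<\theta\le1$, let $Q=[0,\theta]^2$ and
$$\mathcal F_\theta=\{f:\ 0\le f\le1,\ \ \mathrm{TV}(f)\le V,\ \ f=0\text{ outside }Q\}.$$
When $\theta=1$ the scene fills the field. When $\theta<1$ a *field stop* leaves a dark border.

The FPA has $m=M^2$ square pixels. Let $b$ be $m$ times the indicator of the pixel centered at the origin. A *mask* is a measurable transmittance $0\le h\le1$, and the noiseless data are
$$(Af)_j=M\,(b*h*f)(j/M),\qquad j\in\mathbb Z_M^2. \tag{1}$$
We consider two noise models with level $0\le\nu\le1$:

- **Gaussian:** $y=Af+\nu z$, where the $z_j$ are independent standard normal variables.
- **Poisson:** the $y_j$ are independent, with $y_j=(\nu^2/M)\,\mathrm{Poisson}\big(M(Af)_j/\nu^2\big)$.

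In both, $\nu=0$ means $y=Af$. The factor $M$ in (1) gives gain of order one to a spectrally flat mask with pixel-sized cells. Thus $\nu$ is roughly the noise per pixel in the decoded image of a conventional coded aperture.

The risk of a mask and the optimal risk are
$$\mathcal R_\theta(h)=\inf_{\tilde f}\ \sup_{f\in\mathcal F_\theta}\mathbb E\|\tilde f(y)-f\|_{L^2}^2,\qquad \mathcal R_\theta=\inf_h\mathcal R_\theta(h).$$
Throughout, $4\le V\le M$, and $M$ exceeds a constant depending on $\theta$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\theta$.

### B. Contributions

We prove that $\mathcal R_1\gtrsim V/M$. For every fixed $\theta<1$ we prove that, up to a factor $\log^5M$,
$$\mathcal R_\theta\ \asymp\ \frac VM\Big(\frac VM+\nu^{1/4}\Big).$$
The first bound holds for every shift-invariant camera, including one that samples pointwise. The second is attained by a mask and an estimator that we construct. Its bracket is the gain over a conventional camera: one term is the cost of having only $m$ measurements, and the other is the cost of noise.

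We also show that the independent binary masks of [1] are polynomially suboptimal. Finally, the usual CS guarantee for images with $s$-sparse gradients requires $m\gtrsim s^2$ on a full field, but only $s$ times a logarithmic factor behind a field stop.

### C. Organization of the Paper

Section II reviews earlier work and the tools we use. Section III treats full-field scenes. Section IV gives the minimax theorem, the mask, the reconstruction method, and their consequences. The proofs are in the Appendix.

## II. Background

### A. Coded Aperture Imaging

Classical masks such as MURAs [4] have cells the size of a pixel and return an image at the FPA resolution. The corresponding benchmark is $V/M$. Indeed, if $h$ is the indicator of one pixel and $\nu=0$, the data are local averages of $f$. The associated step function has $L^1$ error $O(V/M)$ and values in $[0,1]$, so its squared error is $O(V/M)$. Bounded masks with shaped spectra have been optimized for linear estimation at the FPA resolution in [13].

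Square pixels are known to hinder super-resolution, because their transfer function has zeros [9]. Recent work treats sparse deconvolution with a box [10] and combinations of pixel sizes [11]. These works use many shifted images rather than one compressive snapshot.

### B. Compressed Sensing

For $s$-sparse signals of length $n$, the requirement $m\gtrsim s^2\log n$ of [1] was lowered to $m\gtrsim s\log^2s\log^2n$ by Krahmer, Mendelson and Rauhut [6]; see also [7]. These results concern pointwise samples and the pixel basis. Romberg [5] handles any orthonormal basis, but randomizes the detector. Needell and Ward [8] obtain TV guarantees from an RIP in the Haar basis. Raginsky et al. [12] bound the error of flux-preserving systems under Poisson noise, with unstructured sensing matrices. To our knowledge, no earlier result gives the optimal error of the camera (1).

We use two published theorems.

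**Theorem A** ([6, Thm. 1.4 and (2.1)]). *Let $\mathcal M=-\mathcal M$ be a set of matrices with Frobenius norms at most $r$, and let $\varepsilon$ be a vector of independent uniform signs. Put $\gamma=\int_0^\infty\sqrt{\log \mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number of $\mathcal M$ at radius $u$ in operator norm. Then*
$$\mathbb E\sup_{\Gamma\in\mathcal M}\big|\,\|\Gamma\varepsilon\|^2-\mathbb E\|\Gamma\varepsilon\|^2\big|\le C(r\gamma+\gamma^2).$$

**Theorem B** ([16]). *For every $k\ge2$ there is a polynomial $P(\omega)=\sum_{i=0}^ka_i\omega^i$ with $a_i=\pm1$ such that $c\sqrt k\le|P(\omega)|\le C\sqrt k$ for all $|\omega|=1$. The constants are absolute.*

### C. Notation

Write $e(t)=e^{2\pi it}$. For functions, $\|\cdot\|$ is the $L^2(\mathbb T^2)$ norm and $\hat f(\xi)$, $\xi\in\mathbb Z^2$, are the Fourier coefficients. For vectors on $\mathbb Z_M^2$, norms, inner products and Fourier coefficients are defined by *averaging* over the $m$ sites. Let $Sg=(g(j/M))_j$, and let $\xi\equiv\zeta$ denote congruence modulo $M\mathbb Z^2$. Then
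$$\widehat{Sg}(\zeta)=\sum_{\xi\equiv\zeta}\hat g(\xi),\qquad \hat b(\xi)=\prod_{i=1}^2\frac{\sin(\pi\xi_i/M)}{\pi\xi_i/M},\qquad \sum_{\xi\equiv\zeta}\hat b(\xi)^2=1. \tag{2}$$
The part of $v$ with frequencies $|\xi|_\infty>R$ is denoted $v_{>R}$.

## III. Coded Apertures for Full-Field Scenes

Call a linear map $A$ from bounded scenes to $\mathbb R^{\mathbb Z_M^2}$ *shift-invariant* if it commutes with translations by whole pixels. This includes (1). It also allows signed masks, arbitrary pixel responses, pointwise sampling, and any keyed exposure of a static scene.

**Theorem 1** (Full-Field Sensing). *For every shift-invariant $A$ there are $f_+,f_-\in\mathcal F_1$ with $Af_+=Af_-$ and $\|f_+-f_-\|^2\ge cV/M$. Hence $\mathcal R_1\ge cV/M$ at every noise level, and $\mathcal R_1\asymp V/M$ when $\nu=0$.*

**Remark 1.** A patch of texture at the pixel frequency aliases into the low frequencies of the data. The camera has one measurement for each such frequency, so a smooth perturbation of the scene can cancel the patch exactly. The patch has small total variation because it is localized, and the perturbation because it is smooth. Balancing the two is similar to the argument behind the discrete uncertainty principle [18].

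**Remark 2.** A camera on the plane with an integrable point spread function is shift-invariant on periodic scenes. Theorem 1 therefore also applies to extended scenes, with error and total variation measured per unit area.

Theorem 1 is proved in Appendix A.

## IV. Coded Apertures with a Field Stop

The cancelling perturbation in Theorem 1 may occupy the whole field. A dark border rules it out, and this changes the rate.

**Theorem 2** (Minimax Risk). *Fix $0<\theta<1$. In both noise models, for all $0\le\nu\le1$,*
$$c\,\frac VM\Big(\frac VM+\nu^{1/4}\Big)\ \le\ \mathcal R_\theta\ \le\ C\log^5M\cdot\frac VM\Big(\frac VM+\nu^{1/4}\Big).$$
*With probability at least $9/10$ over its random signs, the mask (6), with $d=\lceil\min(\nu^{-1/4},M)\rceil$, attains the upper bound by means of the estimator (9).*

**Remark 3.** When $\nu\le(V/M)^4$, the risk is $V^2/m$ up to logarithms. No set of $m$ linear measurements does better, as the proof of the lower bound shows.

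**Remark 4.** A conventional camera would need $d$ times as many pixels per side to reach error $V/(dM)$. For $d\le M/V$, a coded aperture reaches it when $\nu\approx d^{-4}$, up to logarithms, and not at higher noise. In the Poisson model, super-resolution by a factor $d$ thus costs a factor $d^8$ in exposure.

### A. Mask Design

Fix an integer $d\ge1$, and put
$$\eta=(1-\theta)/8,\qquad R=dM,\qquad L=\log R.$$
The design has three parts.

*1) A digital filter.* Let
$$\varphi_\ell(\zeta)=\Big(\frac{\sin(\pi\ell\zeta/M)}{\ell\sin(\pi\zeta/M)}\Big)^2,$$
the multiplier of a triangular filter supported on $|j|<\ell$. Define $w_1=\sum_\ell\sqrt\ell\,\varphi_\ell$, where $\ell=1,2,4,\dots$ and $\ell\le\eta M$. Let $W$ be the filter on $\mathbb Z_M^2$ with multiplier $w(\zeta)=w_1(\zeta_1)w_1(\zeta_2)$. It spreads a vector by fewer than $\eta M$ pixels in each direction.

Write $\tau(\zeta)=\mathrm{dist}(\zeta/M,\mathbb Z)$. We have $\varphi_\ell\ge4/\pi^2$ when $\ell\tau\le1/2$, and $\varphi_\ell\le\min(1,(2\ell\tau)^{-2})$ always. Therefore
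$$1\le w_1\lesssim\sqrt M,\qquad w_1(\zeta)\asymp\tau(\zeta)^{-1/2}\ \text{ if }\tau(\zeta)\ne0. \tag{3}$$

*2) A coarse code.* Take $P$ from Theorem B with $k=\lfloor\eta M\rfloor$, and set
$$h_0=\frac1m\sum_{i\in\{0,\dots,k\}^2}a_{i_1}a_{i_2}\,b(\cdot-i/M). \tag{4}$$
Then $|h_0|\le1$. The operator $Df=M\,S(b*h_0*f)$ consists of $f\mapsto S(b*b*f)$ followed by a filter whose multiplier has modulus $\asymp k/M\asymp1$.

*3) A fine code.* Let
$$\Lambda=\{\xi\in\mathbb Z^2:\ |\xi|_\infty\le R,\ \ \xi_1,\xi_2\notin M\mathbb Z\}.$$
The transfer function $\hat b$ has no zeros on $\Lambda$. Choose one $\xi$ from each pair $\pm\xi$ in $\Lambda$. Let $H$ be the sum of the corresponding functions $\sqrt2\cos(2\pi\xi\cdot t)$ and $\sqrt2\sin(2\pi\xi\cdot t)$, each multiplied by an independent uniform sign. Call the vector of signs $\varepsilon$. With $\rho=1-\hat b$, define a real function $h_1$ by
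$$\hat h_1=\kappa\,\frac{\rho\,\hat H}{M\,w\,\hat b}\ \text{ on }\Lambda,\qquad \hat h_1=0\ \text{ elsewhere},\qquad \kappa=c_0d^{-3}L^{-3/2}, \tag{5}$$
where $c_0\le1$ is a small constant. The mask is
$$h=\tfrac12+\tfrac14h_0+h_1. \tag{6}$$

Near the zero lines of $\hat b$, the mask compensates for the square root of the attenuation, and $W$ compensates for the rest. Assigning all of the compensation to either one would cost a power of $M$. This division is the classical pre-emphasis principle [15]. Measuring coarse and fine scales separately is also an established idea, found in hybrid CS [14] and in dual-scale masks [3]. Here the dark border is what keeps the two apart.

### B. Reconstruction

Define $x_f$ by $\hat x_f=\mathbf 1_\Lambda\,\rho\hat f$, and put $\mathcal Kf=S(H*x_f)$. Since $w$ is $M$-periodic, (2) gives
$$Af=\frac M2\int f+\frac14Df+\kappa W^{-1}\mathcal Kf. \tag{7}$$

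Let $\Omega=\{j:\ \theta+3\eta\le j_1/M\le\theta+6\eta\}$, so that $|\Omega|\ge\eta m$. If $f$ is supported in $Q$, then $WDf$ is supported where $-\eta-1/M\le j_1/M\le\theta+2\eta+1/M$ modulo 1. In particular, it vanishes on $\Omega$.

Let $\Pi$ be the orthogonal projection onto vectors that are supported on $\Omega$ and have mean zero. Let $T_1$ subtract the mean of a vector, and let $T_2=\kappa^{-1}\Pi W$. Then
$$T_2Af=\Pi\,\mathcal Kf\qquad\text{for $f$ supported in }Q. \tag{8}$$
After filtering, the pixels in $\Omega$ see only the fine code.

With $T=(T_1,T_2)$, the estimator is the convex program
$$\tilde f\in\arg\min_{g\in\mathcal F_\theta}\|T(y-Ag)\|^2. \tag{9}$$
Its analysis rests on the following substitute for the RIP.

**Proposition 1** (Stability of the Mask). *For each $d\ge1$, the following hold together with probability at least $9/10$ over $\varepsilon$.*

*(i) $0\le h\le1$.*

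*(ii) Every $v$ of bounded variation supported in $Q$ satisfies*
$$\|v\|^2\lesssim\|TAv\|^2+\frac{L^5}{m}\mathrm{TV}(v)^2+\|v_{>R}\|^2.$$

*(iii) Suppose that $d\le M$. Let $z$ have independent centered entries with $\mathbb Ee^{\lambda z_j}\le e^{\lambda^2}$ for $|\lambda|\le M$. Then, with the supremum over $v$ supported in $Q$ with $\mathrm{TV}(v)\le1$,*
$$\mathbb E_z\sup_v|\langle TAv,Tz\rangle|\lesssim d^3L^4/M.$$

Proposition 1 is proved in Appendix B, and Theorem 2 in Appendix C.

### C. Hardware and Practical Implementation Considerations

*1) Binary masks.* The upper bound of Theorem 2 also holds for masks with only open and closed elements. Replace $h$ by a binary mask having the same integral on each cell of a grid of side $\epsilon$. Since $b*f$ is $2M$-Lipschitz, each entry of $Af$ changes by $O(M^2\epsilon)$, uniformly over $\mathcal F_\theta$. This adds $O(\|T\|^2M^4\epsilon^2)$ to the error bound for (9), which is negligible for small $\epsilon$.

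*2) Independent masks.* The correlations in (5) cannot be dropped.

**Theorem 3** (Independent Binary Masks). *Fix $0<\theta<1$ and $N\ge M$. Let $h$ take independent uniform values in $\{0,1\}$ on the cells of an $N\times N$ grid. In the Gaussian model, with probability at least $9/10$,*
$$\mathcal R_\theta(h)\ \ge\ c\,\frac VM\,\min\big\{1,\ (\nu^2VM)^{1/9}\big\}.$$

**Remark 5.** At $\nu=(VM)^{-1/2}$, an independent mask does no better than the benchmark $V/M$, however fine its cells are. At the same noise level, the mask (6) gains the factor $V/M+(VM)^{-1/8}$, up to logarithms.

### D. Scenes with Sparse Gradients

Let $N$ be an even multiple of $M$, and identify $N\times N$ arrays with step functions on $\mathbb T^2$. For an array, let $\nabla f$ collect its horizontal and vertical differences. Let $\sigma_s(f)$ be the $\ell_1$ distance from $\nabla f$ to the $s$-sparse vectors. The standard form of guarantee for TV reconstruction from noiseless data [8] is
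$$\|\tilde f-f\|_{\ell_2}\le C_0\,\sigma_s(f)/\sqrt s. \tag{10}$$

**Theorem 4** (Sparse Gradient Sensing).

*(a) If a shift-invariant camera and some decoder satisfy (10) for all arrays with entries in $[0,1]$, then $m\ge c\,s^2/C_0^4$.*

*(b) Fix $\theta<1$, and suppose that $m\ge Cs\log^5N$. For a suitable $d$, the mask (6) has the following property with probability at least $9/10$. For every array $f$ supported in $Q$, minimizing $\|\nabla g\|_{\ell_1}$ over arrays $g$ supported in $Q$ with $Ag=Af$ gives (10) with $C_0=1$.*

The quadratic dependence on $s$ in [1] is removable for scenes that are sparse in the pixel basis [6]. Part (a) shows that it is necessary for (10) on a full field. Theorems 3 and 4 are proved in Appendices D and E.

## V. Conclusions

On images of bounded variation, a single coded snapshot of a full field has no better worst-case error than a conventional one. With a dark border and a mask matched to the pixel response, the same detector matches unrestricted linear measurements at low noise, up to logarithms. At higher noise its gain is the fourth root of the noise level.

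These are worst-case statements, so they do not contradict the gains observed on particular images in [1]. The model ignores diffraction. We have not determined the exact logarithmic factor in Theorem 2, or the behavior when the border shrinks as $M$ grows.

## Appendix

For a square of side $\delta$, its *checker* is the function equal to $+1$ on two opposite quarters of the square, $-1$ on the other two, and $0$ outside. A checker has mean zero, squared norm $\delta^2$, and total variation $8\delta$.

### A. Proof of the Full-Field Lower Bound

*Proof of Theorem 1.* Fix an integer $1\le K\le M/2$. We first find $v\ne0$ with
$$Av=0,\qquad\|v\|_\infty\le4K\|v\|,\qquad\mathrm{TV}(v)\le13\,(K+M/K)\,\|v\|. \tag{11}$$

Let $I_j=j/M+[0,1/M)^2$, and let $\chi_j$ be its checker. For real vectors $p,q$ on $\mathbb Z_M^2$, put
$$v=\sum_j\big(p_j\mathbf 1_{I_j}+q_j\chi_j\big).$$
Then $\|v\|^2=\|p\|^2+\|q\|^2$. By shift invariance, there are multipliers $\alpha_1,\alpha_2$ of real filters such that $\widehat{Av}=\alpha_1\hat p+\alpha_2\hat q$. We choose $p$ and $q$ with spectra in the band $|\zeta|_\infty<K$.

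If $\alpha_1(\zeta)=0$ for some $\zeta$ in the band, take $p_j=\cos(2\pi\zeta\cdot j/M)$ and $q=0$. Otherwise take
$$\hat q(\zeta)=K^{-2}(1-|\zeta_1|/K)_+(1-|\zeta_2|/K)_+,$$
and let $\hat p=-\alpha_2\hat q/\alpha_1$ on the band. This $q$ is a Fejér kernel. It is nonnegative, its mean is $K^{-2}$, and $\|q\|\ge2/(3K)$.

In either case $Av=0$, and the mean of $|q|$ is at most $3\|q\|/(2K)$. The band has fewer than $4K^2$ frequencies, so Cauchy–Schwarz gives $\|v\|_\infty\le2K(\|p\|+\|q\|)\le4K\|v\|$.

Each of the two first differences of $p$ has norm at most $(2\pi K/M)\|p\|$. Hence the first part of $v$ has total variation at most $4\pi K\|p\|$. The second part has total variation at most $8M$ times the mean of $|q|$, which is at most $12(M/K)\|q\|$. This proves (11).

Now take $K=\lceil\sqrt{M/V}\rceil$, and scale $v$ so that $\|v\|=1/(26K)$. Then $\|v\|_\infty\le1/2$ and $\mathrm{TV}(v)\le(1+V)/2\le V$. The scenes $f_\pm=\frac12\pm v$ belong to $\mathcal F_1$ and give identically distributed data. Every estimator therefore has risk at least $\|v\|^2\ge cV/M$ at one of them. The matching upper bound for $\nu=0$ was given in Section II-A. ∎

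### B. Proof of Stability of the Mask

We use the following bound for suprema. Let $X$ be a random function on $\mathbb T^2$ with values in a Euclidean space. Suppose that its Lipschitz constant has expectation at most $R^a$, for a constant $a$, and that $(\mathbb E\|X(t)\|^L)^{1/L}\le u$ for every $t$. Then
$$\mathbb E\sup_t\|X(t)\|\le C_a(u+1/R). \tag{12}$$
To see this, pass to a grid of $O(R^{2a+2})$ points, and bound the maximum by the $\ell_L$ norm. If $X(t)$ is linear in $\varepsilon$, the Kahane–Khintchine inequality allows $u=C\sqrt L\,\sup_t(\mathbb E\|X(t)\|^2)^{1/2}$.

*Proof of Proposition 1.*

**Step 1: the amplitude of the mask.** On $\Lambda$ we have $|\hat b(\xi)|\gtrsim d^{-2}\tau(\xi_1)\tau(\xi_2)$ and $|\rho|\le2$. By (3), for every $t$,
$$\mathbb E\,h_1(t)^2=\frac{\kappa^2}{m}\sum_{\xi\in\Lambda}\frac{\rho^2}{w^2\hat b^2}\lesssim\frac{\kappa^2d^4}{m}\sum_{\xi\in\Lambda}\frac1{\tau(\xi_1)\tau(\xi_2)}\lesssim\kappa^2d^6L^2.$$
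The Lipschitz constant of $h_1/\kappa$ is bounded by a fixed power of $R$. So (12) gives $\mathbb E\|h_1\|_\infty\lesssim\kappa d^3L^{3/2}=c_0$. If $c_0$ is small enough, then $\|h_1\|_\infty\le1/4$ with probability at least $99/100$. This gives (i).

**Step 2: the fine code.** For $t\in\mathbb T^2$ and a unit vector $\vartheta\in\mathbb R^2$, define a real distribution $g_{t,\vartheta}$ with mean zero by
$$\hat g_{t,\vartheta}(\xi)=\frac{(\xi\cdot\vartheta)\,e(-\xi\cdot t)}{2\pi i|\xi|^2},\qquad\xi\ne0.$$
Write the gradient measure of $v$ as $\vartheta(t)\,d\mu(t)$, where $\mu\ge0$ has mass $\mathrm{TV}(v)$. Comparing Fourier coefficients gives
$$v-\int v=\int g_{t,\vartheta(t)}\,d\mu(t). \tag{13}$$
Let $a_{t,\vartheta}=x_{g_{t,\vartheta}}$, and let $\mathcal X$ be the convex hull of these functions. It is compact and symmetric, and $x_v\in\mathrm{TV}(v)\,\mathcal X$ by (13).

For a real function $x$ with spectrum in $\Lambda$, define
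$$\Gamma_x\varepsilon=S(H*x),\qquad\|x\|_*^2=\max_\zeta\sum_{\xi\equiv\zeta}|\hat x(\xi)|^2.$$
The matrix $\Gamma_x$ is linear in $x$. By (2) and Cauchy–Schwarz, $\|\Gamma_x\|_{\rm op}\le\|x\|_*$. Also $\mathbb E(\Gamma_x\varepsilon)_j^2=\|x\|^2$ for every $j$, so $\Gamma_x$ has Frobenius norm $\|x\|$.

Since $|\rho(\xi)|\lesssim\min(1,|\xi|/M)$,
$$\|a_{t,\vartheta}\|_*^2\le\max_\zeta\sum_{\xi\in\Lambda,\ \xi\equiv\zeta}\frac{\rho(\xi)^2}{4\pi^2|\xi|^2}\le\beta^2,\qquad\beta:=\frac{C\sqrt L}{M}. \tag{14}$$
The factor $\rho$ is essential here, because it suppresses the low frequencies.

We bound the covering numbers $\mathcal N(u)$ of $\mathcal X$ in $\|\cdot\|_*$ by Maurey's method. Given $x\in\mathcal X$, average $J$ independent random atoms $a_{t,\vartheta}$ with mean $x$. On each congruence class, the Euclidean norm of the error has mean at most $\beta/\sqrt J$. It changes by at most $2\beta/J$ when one atom is changed. The bounded differences inequality and a union bound over the $m$ classes show that the expected error in $\|\cdot\|_*$ is $O(\beta\sqrt{L/J})$.

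The atoms depend on $(t,\vartheta)$ with Lipschitz constant $O(R\beta)$, so they have a $u$-net of size $(CR\beta/u)^3$. Hence
$$\log\mathcal N(u)\lesssim(\beta/u)^2L^2\qquad\text{for }\beta/R\le u\le\beta.$$
For smaller $u$, a volume comparison in dimension $|\Lambda|\le9R^2$ gives $\log\mathcal N(u)\le9R^2\log(3\beta/u)$. Integrating, the entropy integral of $\mathcal X$, or of any subset of it, is at most
$$\gamma:=C\beta L^2\lesssim L^{5/2}/M.$$

Let $r=C_1\gamma$, with $C_1$ large. Apply Theorem A to the two families $\Gamma_x$ and $\Pi\Gamma_x$, where $x\in\mathcal X$ and $\|x\|\le r$. By Markov's inequality, with probability at least $98/100$, both $\|\Gamma_x\varepsilon\|^2$ and $\|\Pi\Gamma_x\varepsilon\|^2$ are within $\eta r^2/4$ of their expectations for all these $x$.

The projection $\Pi$ is restriction to $\Omega$ minus a projection of rank one. So, when $\|x\|=r$,
$$\mathbb E\|\Pi\Gamma_x\varepsilon\|^2\ge\frac{|\Omega|}m\|x\|^2-\|\Gamma_x\|_{\rm op}^2\ge\eta r^2-\beta^2\ge\frac{\eta r^2}2.$$
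Any $x\in\mathcal X$ with $\|x\|>r$ can be scaled to norm $r$ inside $\mathcal X$. On the same event we therefore have, for every $v$ of bounded variation,
$$\|x_v\|^2\le\frac4\eta\|\Pi\mathcal Kv\|^2+r^2\,\mathrm{TV}(v)^2,\qquad\|\mathcal Kv\|^2\le2\|x_v\|^2+2r^2\,\mathrm{TV}(v)^2. \tag{15}$$

**Step 3: the frequencies that the pixels erase.** Let $v$ be supported in $Q$, and put $u=v-b*v$. Then $u$ is supported in a square of side $\theta+1/M$.

Let $E_i$ average a function over its translates by multiples of $1/M$ in coordinate $i$. This is the orthogonal projection onto the frequencies with $\xi_i\in M\mathbb Z$. Each orbit has $M$ points, of which at most $\theta M+2$ lie in the support of $u$. Cauchy–Schwarz gives
$$\|E_1u\|^2\le(\theta+2/M)\|u\|^2.$$
The function $(I-E_1)u$ is still supported in a strip of width $\theta+1/M$ in the second coordinate, so the same estimate applies to it with $E_2$. Thus
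$$\eta^2\|u\|^2\le\|(I-E_2)(I-E_1)u\|^2\le\|x_v\|^2+4\|v_{>R}\|^2. \tag{16}$$

**Step 4: the low frequencies.** Let $\mathcal Z=\mathbb Z^2\cap(-M/2,M/2]^2$. Outside $\mathcal Z$ we have $|\hat b|\le2/\pi$, so
$$\sum_{\xi\notin\mathcal Z}|\hat v(\xi)|^2\lesssim\|u\|^2.$$
On $\mathcal Z$ we have $\hat b^2\ge(2/\pi)^4$. The Fourier coefficient of $S(b*b*v)$ at $\zeta$ is $\sum_{\xi\equiv\zeta}\hat b(\xi)^2\hat v(\xi)$. Isolate the term $\xi=\zeta$, and bound the others by Cauchy–Schwarz and (2). The property of $D$ stated after (4) then gives
$$\sum_{\zeta\in\mathcal Z\setminus\{0\}}|\hat v(\zeta)|^2\lesssim\|T_1Dv\|^2+\|u\|^2.$$
The support condition gives $|\hat v(0)|^2\le\theta^2\|v\|^2$. Adding the three estimates and absorbing the last,
$$\|v\|^2\lesssim\|T_1Dv\|^2+\|u\|^2. \tag{17}$$
Since $\kappa\le1$ and $w\ge1$, (7) implies $\|T_1Dv\|\le4\|T_1Av\|+4\|\mathcal Kv\|$. Combining this with (8) and (15)–(17) proves (ii).

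**Step 5: the noise.** For $v$ supported in $Q$, (7) and (8) give $\langle TAv,Tz\rangle=\langle Bv,z\rangle$, where
$$B=\tfrac14T_1D+Y\mathcal K,\qquad Y=\kappa\,T_1W^{-1}+\kappa^{-1}W\Pi.$$
The operator $B$ annihilates constants. It acts on $g_{t,\vartheta}$ through an absolutely convergent Fourier series, because $\sum_\xi\hat b(\xi)^2=m$ and $\Lambda$ is finite. By (13),
$$|\langle Bv,z\rangle|\le\mathrm{TV}(v)\,\sup_{t,\vartheta}|\langle Bg_{t,\vartheta},z\rangle|. \tag{18}$$
This duality step is familiar from the analysis of TV denoising [19].

By linearity, it suffices to consider the two coordinate directions $\vartheta$. Differentiating the Fourier series shows that both terms of $Bg_{t,\vartheta}$ are Lipschitz in $t$, with constants bounded by a fixed power of $R$. So (12) applies below.

Every $\xi\equiv\zeta\in\mathcal Z$ has $|\xi|\ge|\zeta|$. Hence (2) gives
$$\|T_1Dg_{t,\vartheta}\|^2\lesssim\sum_{\zeta\in\mathcal Z\setminus\{0\}}|\zeta|^{-2}\lesssim L.$$
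By (3), $\sum_{\zeta\in\mathcal Z}w(\zeta)^2\lesssim mL^2$. So $Y$ has Frobenius norm $O(ML/\kappa)$, and (14) gives
$$\mathbb E_\varepsilon\|Y\mathcal Kg_{t,\vartheta}\|^2\le\beta^2\|Y\|_F^2\lesssim L^3/\kappa^2.$$
By (12) and Markov's inequality, with probability at least $99/100$ over $\varepsilon$,
$$\sup_{t,\vartheta}\|Bg_{t,\vartheta}\|\lesssim L^2/\kappa. \tag{19}$$

Fix such an $\varepsilon$. For a deterministic vector $a\ne0$, let $Z=\langle a,z\rangle$. The coefficients of this linear form have Euclidean norm $\|a\|/M$. Take $\lambda=M\sqrt L/\|a\|$. Since $d\le M$, we have $\sqrt L\le M$, and the hypothesis on $z$ gives $\mathbb Ee^{\pm\lambda Z}\le e^L$. The inequality $|Z|^L\le(L/e\lambda)^Le^{\lambda|Z|}$ then yields
$$(\mathbb E|Z|^L)^{1/L}\le2\sqrt L\,\|a\|/M.$$
Applying (12) once more, with (19), we obtain
$$\mathbb E_z\sup_{t,\vartheta}|\langle Bg_{t,\vartheta},z\rangle|\lesssim\frac{L^{5/2}}{\kappa M}\lesssim\frac{d^3L^4}{M}.$$
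With (18), this proves (iii). The total probability of failure is at most $4/100$. ∎

### C. Proof of the Minimax Bounds

*Proof of Theorem 2.*

**Upper bound.** For $\nu>0$, put $z=(y-Af)/\nu$. Gaussian noise satisfies the hypothesis of Proposition 1(iii). For Poisson noise, $0\le(Af)_j\le M$ gives
$$\log\mathbb Ee^{\lambda z_j}\le\frac{M^2}{\nu^2}\Big(e^{\lambda\nu/M}-1-\frac{\lambda\nu}M\Big)\le\lambda^2\qquad\text{for }|\lambda|\le M.$$

The set $\mathcal F_\theta$ is compact in $L^2$, so (9) has a solution. The error $v=\tilde f-f$ is supported in $Q$, with $|v|\le1$ and $\mathrm{TV}(v)\le2V$. Comparing the objective at $\tilde f$ and at $f$ gives
$$\|TAv\|^2\le2\nu\langle TAv,Tz\rangle.$$
If $\nu=0$, the left side is zero.

For $|\xi_i|>R$, the average of $|1-e(\xi_it)|^2$ over $0\le t\le1/R$ is at least 1. Thus, with $e_1,e_2$ the coordinate vectors,
$$\|v_{>R}\|^2\le2\max_{i}\ \max_{0\le t\le1/R}\|v-v(\cdot+te_i)\|^2. \tag{20}$$
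The right side is at most $4\|v\|_\infty\mathrm{TV}(v)/R$. Proposition 1 now gives
$$\mathbb E\|v\|^2\lesssim\frac{\nu Vd^3L^4}M+\frac{L^5V^2}{M^2}+\frac V{dM}.$$
For the stated $d$, we have $L\le2\log M$, $\nu d^3\le8\nu^{1/4}$ and $1/d\le\nu^{1/4}+V/M$. The upper bound follows.

**Lower bound from the number of pixels.** Divide $Q$ into $4m$ equal squares. The step functions on these squares with $|v_0|\le1$ and $Av_0=0$ form a section of a cube by a subspace of codimension at most $m$. An extreme point of this section equals $\pm1$ on at least $3m$ squares. It satisfies $\|v_0\|^2\ge3\theta^2/4$ and $\mathrm{TV}(v_0)\le8M$.

The scenes $\frac12\mathbf 1_Q\pm Vv_0/(16M)$ lie in $\mathcal F_\theta$ and give identically distributed data. Hence $\mathcal R_\theta(h)\gtrsim V^2/M^2$ for every $h$.

**Lower bound from noise.** Let $\nu>0$ and $\delta=c_1\nu^{1/4}/M$, with $c_1$ small. In the square concentric with $Q$ and of side $\theta/2$, place $J\asymp\delta^{-2}$ disjoint squares of side $\delta$. Let $\psi_1,\dots,\psi_J$ be their checkers.

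In one dimension, convolution with a box is a difference of two translates of the antiderivative. It follows that $b*\psi_k$ is a signed sum of four products of tent functions. Each has height $M^2\delta^2/4$ and mass $M^2\delta^4/16$. They are supported on the translates of the $k$th square by $(\pm1,\pm1)/(2M)$, where $b*\mathbf 1_Q=1$. Therefore
$$\|b*\psi_k\|_{L^1}\le M^2\delta^4/4,\qquad\sum_k|b*\psi_k|\le M^2\delta^2\,(b*\mathbf 1_Q).$$
Since $h^2\le h$, Cauchy–Schwarz gives
$$(h*b*\psi_k)^2\le\|b*\psi_k\|_{L^1}\,\big(h*|b*\psi_k|\big).$$
Summing over $k$, we find $\sum_k(A\psi_k)_j^2\le M^5\delta^6(A\mathbf 1_Q)_j/4$.

Define, with $0/0=0$,
$$\mathcal I_k=\sum_j\frac{M\,(A\psi_k)_j^2}{(A\mathbf 1_Q)_j}.$$
The average of $\mathcal I_k$ over $k$ is $O((M\delta)^8)=O(c_1^8\nu^2)$. For small $c_1$, at least $J/2$ indices have $\mathcal I_k\le\nu^2$, and $J/2\ge V/(4\delta)$. Select $J'=\lfloor V/(4\delta)\rfloor$ such indices, and form the scenes
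$$f_\omega=\tfrac12\mathbf 1_Q+\tfrac14\sum_k\omega_k\psi_k,\qquad\omega\in\{\pm1\}^{J'}.$$
They belong to $\mathcal F_\theta$ and satisfy $f_\omega\ge\frac14\mathbf 1_Q$.

Changing one sign $\omega_k$ changes the law of the data by a Kullback–Leibler divergence of at most $\mathcal I_k/\nu^2\le1$. In the Gaussian model, this follows from $(A\mathbf 1_Q)_j\le M$. In the Poisson model, it follows from $Af_\omega\ge A\mathbf 1_Q/4$ and the bound $(\mu-\mu')^2/\mu'$ for the divergence between Poisson laws with means $\mu,\mu'$. Assouad's lemma [17, Ch. 2] gives
$$\mathcal R_\theta(h)\gtrsim J'\delta^2\gtrsim V\nu^{1/4}/M.\qquad∎$$

### D. Proof of the Lower Bound for Independent Masks

*Proof of Theorem 3.* Put $\alpha=\min\{1,(\nu^2VM)^{1/9}\}$ and $\delta=\alpha/M$. If $\alpha<V/M$, the claim follows from Theorem 2. Otherwise let $\ell=\lfloor c_2\sqrt{V/\delta}\rfloor$, with $c_2$ small, so that $1\le\ell\le\theta M/8$.

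Let $\psi$ be the checker of a square of side $\delta$ at the center of $Q$. Put $\omega(i)=(1-|i|/\ell)_+$ and
$$v=\frac12\sum_{i\in\mathbb Z^2}\omega(i_1)\,\omega(i_2)\,\psi(\cdot-i/M).$$
Then $v$ is supported in $Q$, with $|v|\le1/2$ and $\mathrm{TV}(v)\le4\delta\ell^2\le V/2$. Also $\|v\|^2\asymp\delta^2\ell^2\asymp V\alpha/M$.

Use the description of $b*\psi$ from Appendix C. The four tent products contributed by neighboring checkers coincide in position. So $b*v$ is a combination of tent products of mass $M^2\delta^4/16$, spaced $1/M$ apart, whose coefficients are products of first differences of $\omega$. The squares of these coefficients sum to $O(\ell^{-2})$.

A mask cell has side at most $1/M$, so it overlaps at most four of the tent products. Since $\int v=0$, the mean of the mask does not contribute to $Av$. Independence of the cells gives
$$\mathbb E_h\sum_j(Av)_j^2\lesssim m\,M^2\,(M^2\delta^4)^2\,\ell^{-2}\asymp\frac{\alpha^9}{VM}\le\nu^2.$$
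With probability at least $9/10$, the data from the two scenes $\frac12\mathbf 1_Q\pm v$ therefore have Kullback–Leibler divergence $O(1)$. The two-point bound [17, Ch. 2] gives $\mathcal R_\theta(h)\gtrsim\|v\|^2$. ∎

### E. Proof of the Bounds for Sparse Gradients

*Proof of Theorem 4.* For an $N\times N$ array, $\|v\|=\|v\|_{\ell_2}/N$ and $\mathrm{TV}(v)=\|\nabla v\|_{\ell_1}/N$.

(a) Take $v$ from (11) with $K=\lceil\sqrt M\rceil$, scaled so that $|v|\le1/2$. It is an $N\times N$ array, because it is constant on the quarters of each $I_j$. It satisfies $\|\nabla v\|_{\ell_1}\le39\sqrt M\,\|v\|_{\ell_2}$.

By (10), the decoder recovers the constant image $1/2$ exactly. The image $\frac12+v$ gives the same data, so (10) also implies $\|v\|_{\ell_2}\le C_0\|\nabla v\|_{\ell_1}/\sqrt s$. Hence $s\le39^2C_0^2M$.

(b) For an array $v$ and $0\le t\le1/N$, we have $\|v-v(\cdot+te_i)\|^2\le4Nt\|v\|^2$. By (20), $\|v_{>R}\|^2\le8(N/R)\|v\|^2$. Choose $d$ so that $R/N$ is a large constant. The last term in Proposition 1(ii) can then be absorbed into the left side. Every array $v$ supported in $Q$ with $Av=0$ thus satisfies
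$$\|v\|_{\ell_2}\le\frac{C\log^{5/2}N}{\sqrt m}\,\|\nabla v\|_{\ell_1}\le\frac{\|\nabla v\|_{\ell_1}}{4\sqrt{8s}}. \tag{21}$$

Apply this to $v=\tilde f-f$. Let $U$ index the $s$ largest entries of $\nabla f$. Since $\|\nabla v\|_{\ell_2}\le\sqrt8\,\|v\|_{\ell_2}$, (21) gives $\|(\nabla v)_U\|_{\ell_1}\le\|\nabla v\|_{\ell_1}/4$. Minimality of $\tilde f$ gives
$$\|\nabla v\|_{\ell_1}\le2\|(\nabla v)_U\|_{\ell_1}+2\sigma_s(f).$$
So $\|\nabla v\|_{\ell_1}\le4\sigma_s(f)$, and (21) yields (10) with $C_0=1$. ∎
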